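# The largest principal angle in kernel quadrature with DPPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Belhadji, Bardenet and Chainais bound the error of kernel quadrature on $N$ determinantal nodes through the largest principal angle between two subspaces of an RKHS. Normalize the top eigenvalue to one, and let $r_N$ be the sum of the eigenvalues beyond the $N$-th. Their bound on the mean squared tangent of this angle has leading term $Nr_N$, and they suggest that a sharper argument would give $r_N$. We show that this is impossible: for *every* kernel whose eigenfunctions are in general position, the mean is at least $0.29\,Nr_N$. For periodic Sobolev kernels, the mean is asymptotic to $Nr_N$, and the order in probability is exactly $Nr_N/\log N$. The proof also shows that the Vandermonde matrix of the eigenvalues of a Haar unitary matrix has smallest singular value of order $\sqrt{\log N/N}$.

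## 1 Introduction

A quadrature rule replaces an integral by finitely many evaluations,
$$\int_{\mathcal X} f(x)g(x)\,\mathrm d\omega(x)\approx\sum_{j\in[N]}w_jf(x_j).$$
When $f$ lies in a reproducing kernel Hilbert space (RKHS), the best weights solve a linear system, and the difficulty is to choose the nodes. Belhadji, Bardenet and Chainais [4] draw them from the projection determinantal point process (DPP) built on the first $N$ eigenfunctions of the kernel.

Their analysis reduces the error to the largest principal angle $\theta_N$ between the span of these eigenfunctions and a span of kernel translates. To take an expectation, they replace $1/\cos^2\theta_N$ by the product over all $N$ principal angles. This yields a term $Nr_N$, where $r_N$ is the tail sum of the spectrum. In [4, Section 4.3], they regard this replacement as loose. They propose to reach the order $r_N$ by a *de-symmetrization*, which would compare the largest factor of the product with the geometric mean.

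In this paper, we determine how much can be gained at that step. In expectation, the answer is at most an absolute constant. This holds for every $N$ and every kernel satisfying a general position condition, including all the kernels considered in [4]. One might then hope that the expectation is inflated by rare configurations. For the periodic Sobolev kernel, the main example of [4], we prove that it is, but by a factor of order exactly $\log N$.

The angle also has a meaning outside that proof. Its tangent is the norm of interpolation at the nodes, acting on the tail of the RKHS. Our results thus measure the stability of interpolation on a DPP sample, and the accuracy of one sample used for all $g$ at once.

Section 2 reviews earlier work, and Section 3 relates the angles to interpolation. Section 4 states the results and derives them from estimates proved in the appendices. Section 5 treats examples.

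**Notation.** As in [4], $\omega$ is a probability measure on $\mathcal X$, and $\mathcal F$ is the RKHS of a kernel
$$k(x,y)=\sum_{m\ge1}\sigma_me_m(x)e_m(y).$$
The series converges pointwise, $(e_m)$ is orthonormal in $\mathbb L_2(\omega)$, and $\sigma_1\ge\sigma_2\ge\dots>0$ is summable. Finite expansions are allowed. We write $r_N=\sum_{m>N}\sigma_m$ and $\mathcal E_N=\operatorname{Span}(e_n)_{n\in[N]}$, and $\mathcal F_N^\perp$ is the orthogonal complement of $\mathcal E_N$ in $\mathcal F$. For functions, $\|\cdot\|$ is the norm of $\mathbb L_2(\omega)$. The $q$-th elementary symmetric polynomial is $p_q$.

For nonnegative random variables, $X_N\lesssim_{\mathbb P}Y_N$ means that $\lim_{C\to\infty}\limsup_N\mathbb P(X_N>CY_N)=0$. We write $X_N\asymp_{\mathbb P}Y_N$ when this holds in both directions. Positive constants $c,C$ may change from line to line and may depend on the smoothness $s$.

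## 2 Related work

### 2.1 Kernel quadrature through principal angles

Let $\tilde k$ be the kernel obtained from $k$ by raising $\sigma_2,\dots,\sigma_N$ to $\sigma_1$, and let $\tilde{\mathcal F}$ be its RKHS. Given nodes $\boldsymbol x=(x_j)_{j\in[N]}$, let $\theta_1\le\dots\le\theta_N$ be the principal angles in $\tilde{\mathcal F}$ between $\mathcal E_N$ and $\tilde{\mathcal T}(\boldsymbol x)=\operatorname{Span}(\tilde k(x_j,\cdot))_{j\in[N]}$. The main theorem of [4] combines two bounds.

**Proposition 1** ([4, Section 4.2 and Appendices D, E]). *If $\|g\|\le1$, the squared worst-case error in $\mathcal F$ of the optimally weighted rule is at most*
$$2\sigma_{N+1}+2\Big(\sum_{n\in[N]}|\langle g,e_n\rangle|\Big)^2\sigma_1\tan^2\theta_N .$$
*Moreover, under the DPP,*
$$\mathbb E\tan^2\theta_N\le\mathbb E\prod_{n\in[N]}\frac1{\cos^2\theta_n}-1\le\sum_{q=1}^N\frac1{q!^2}\Big(\frac{Nr_N}{\sigma_1}\Big)^q.\tag{1}$$

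Later improvements avoid the angle. Continuous volume sampling [6] changes the law of the nodes. Belhadji [3] keeps the DPP and obtains the mean squared error bound $4r_N$ for each *fixed* $g$, using the weights of Ermakov and Zolotukhin [11]. Related bounds for reconstruction appear in [7]. Unlike these fixed-$g$ quadrature bounds, the angle controls all $g$ simultaneously, as does Bach's guarantee for independent nodes [2].

The identities of [3] give the mean of the *sum* of the squared tangents. Analogous first-moment identities for volume sampling are in [1, 17]. They place $\sigma_1\mathbb E\tan^2\theta_N$ between $r_N$ and $Nr_N$, and to our knowledge this gap has remained open. Our Lemma 2 is a graded form of the determinant computations in [4, 5]; see also [14] for exterior powers of the interpolation operator. The new point is that this computation forces a lower bound.

### 2.2 The characteristic polynomial of a unitary matrix

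In the periodic Sobolev case, the nodes are the eigenangles of a Haar unitary matrix, that is, the circular unitary ensemble (CUE). The squared modulus of its characteristic polynomial $\chi$ lies at the critical point of multiplicative chaos [8, 9, 16, 18]. At that point, typical values fall below the mean by a factor $\sqrt{\log N}$. We use the barrier method for this phenomenon in the form given in [12, 20].

Interpolation involves a second quantity, the sum of $|\chi'|^{-2}$ over the eigenvalues. Its mean is covered by the moment formula of [13]. We need its typical size, which we obtain from the matrix model of Killip and Nenciu [15].

## 3 Projection DPPs and interpolation

For $T\subset\mathbb N^*$ with $|T|=N$, let $D_T(\boldsymbol x)=\operatorname{Det}(e_m(x_j))_{m\in T,j\in[N]}$. Orthonormality gives
$$\int_{\mathcal X^N}D_T^2\,\mathrm d\omega^{\otimes N}=N!.\tag{2}$$
The projection DPP of [4] has density $D_{[N]}^2/N!$, and from now on $\boldsymbol x$ has this law.

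We say that the eigenfunctions are *in general position* if $D_{[N]}\ne0$ almost everywhere for $\omega^{\otimes N}$. This holds whenever they are real analytic on $\mathbb R^d$ or on a torus and $\omega$ has a density, since $D_{[N]}$ is then analytic and not identically zero.

Almost surely, every function $f$ has a unique interpolant $If\in\mathcal E_N$ at the nodes. Let
$$J:(\mathcal F_N^\perp,\|\cdot\|_{\mathcal F})\to(\mathcal E_N,\|\cdot\|)$$
be the restriction of $I$, and let $\tau_1\ge\dots\ge\tau_N$ be the eigenvalues of $JJ^*$.

**Lemma 1.** *For $j\in[N]$, we have $\sigma_1\tan^2\theta_{N+1-j}=\tau_j$.*

*Proof.* For $p\in\mathcal E_N$ and $h\in\mathcal F_N^\perp$, we have $\|p+h\|^2_{\tilde{\mathcal F}}=\sigma_1^{-1}\|p\|^2+\|h\|_{\mathcal F}^2$. The space $\tilde{\mathcal T}(\boldsymbol x)^\perp$ consists of the functions vanishing at the nodes, which are the functions $h-Jh$. Hence $\tilde{\mathcal T}(\boldsymbol x)$ is the graph of $p\mapsto\sigma_1^{-1}J^*p$ over $\mathcal E_N$. The tangents of the principal angles between a graph and its base are the singular values of the map. In the norm of $\tilde{\mathcal F}$, these are $\sqrt{\tau_j/\sigma_1}$. ∎

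## 4 The largest principal angle under the DPP

### 4.1 Main results

Our first result makes no assumption on the decay of the spectrum.

**Theorem 1.** *If the eigenfunctions are in general position, then*
$$\Big(1-\frac1{\sqrt2}\Big)Nr_N\le\sigma_1\,\mathbb E\tan^2\theta_N\le Nr_N .$$
*Moreover, $\sigma_1\,\mathbb E\tan^2\theta_{N+1-j}\le\mathrm e^2Nr_N/j^2$ for every $j\in[N]$.*

In particular, when $Nr_N\le\sigma_1$, the right-hand side of (1) is less than $4.4$ times its left-hand side.

Now let $\omega$ be uniform on $\mathbb T=\mathbb R/\mathbb Z$, fix $s>1/2$, and consider the periodic Sobolev kernel
$$k_s(x,y)=1+\sum_{m\ge1}m^{-2s}\cos2\pi m(x-y).$$
Here $\sigma_1=1$ and $r_N\asymp N^{1-2s}$. We take $N=2M+1$, so that $\mathcal E_N$ is the space of trigonometric polynomials of degree at most $M$. The points $z_j=\mathrm e^{2\pi\mathrm ix_j}$ then have density proportional to $\prod_{i<j}|z_i-z_j|^2$, which is that of the CUE.

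**Theorem 2.** *For the kernel $k_s$, as $N\to\infty$ through odd integers,*
$$\mathbb E\tan^2\theta_N=Nr_N\Big(1-\mathcal O\Big(\frac{(\log\log N)^2}{\log N}\Big)\Big)\qquad\text{and}\qquad\tan^2\theta_N\asymp_{\mathbb P}\frac{Nr_N}{\log N}.$$

The same estimates give a statement about random matrices, with no parity restriction.

**Theorem 3.** *Let $z_1,\dots,z_N$ be the eigenvalues of a Haar unitary matrix, $\chi(z)=\prod_j(z-z_j)$, and $V=(z_j^k)_{j\in[N],\,0\le k<N}$. Then*
$$s_{\min}(V)\asymp_{\mathbb P}\sqrt{\frac{\log N}N}\qquad\text{and}\qquad\sum_{j\in[N]}\frac1{|\chi'(z_j)|^2}\asymp_{\mathbb P}\frac1{\sqrt{\log N}}.$$

Optimal weights do not remove the loss. The next corollary concerns the algorithm of [4] applied to $\tilde k_s$, a translation-invariant kernel that depends on $N$.

**Corollary 1.** *For the kernel $\tilde k_s$, let $\mu_g=\int g(y)\tilde k_s(y,\cdot)\,\mathrm d\omega(y)$. Then, along odd $N$,*
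$$\sup_{\|g\|\le1}\ \min_{\boldsymbol w}\Big\|\mu_g-\sum_jw_j\tilde k_s(x_j,\cdot)\Big\|_{\tilde{\mathcal F}}^2\asymp_{\mathbb P}\min\Big(1,\frac{Nr_N}{\log N}\Big).$$

*Proof.* By duality, the left-hand side is the supremum of $\|f\|^2/\|f\|^2_{\tilde{\mathcal F}}$ over nonzero $f=h-Jh$. This ratio equals $(\|Jh\|^2+\|h\|^2)/(\|Jh\|^2+\|h\|_{\mathcal F}^2)$. Its supremum lies between $\tau_1/(1+\tau_1)$ and $\tau_1/(1+\tau_1)+\sigma_{N+1}$. Now apply Theorem 2. ∎

### 4.2 Bounding the largest angle in expectation

**Lemma 2.** *If the eigenfunctions are in general position, then for $q\in[N]$,*
$$\mathbb E\,p_q(\tau_1,\dots,\tau_N)=\binom Nq\,p_q\big((\sigma_m)_{m>N}\big)\le\frac{(Nr_N)^q}{q!^2}.$$

*Proof.* Let $A_{nm}=\langle Ie_m,e_n\rangle$ for $n\le N<m$. In orthonormal bases, $J$ has matrix $(A_{nm}\sqrt{\sigma_m})$. The Cauchy–Binet formula, applied to finitely many columns and passed to the limit, gives
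$$p_q(\tau)=\sum_{S,W}\operatorname{Det}^2(A_{S,W})\prod_{m\in W}\sigma_m ,$$
where $S\subset[N]$ and $W\subset\mathbb N^*\setminus[N]$ both have size $q$. By Cramer's rule, $\operatorname{Det}A_{S,W}=\pm D_T/D_{[N]}$ with $T=([N]\setminus S)\cup W$. Therefore
$$\mathbb E\operatorname{Det}^2(A_{S,W})=\frac1{N!}\int_{\{D_{[N]}\ne0\}}D_T^2\,\mathrm d\omega^{\otimes N}=1,$$
by general position and (2). This proves the equality. The inequality follows from $\binom Nq\le N^q/q!$ and $p_q\le p_1^q/q!$. ∎

The second factorial is what matters. If the trace of $JJ^*$ were spread over many eigenvalues, $p_2(\tau)$ would be close to $p_1(\tau)^2/2$. Lemma 2 allows only half of that.

*Proof of Theorem 1.* Let $\Delta=\sum_{j\ge2}\tau_j=p_1(\tau)-\tau_1$. Then
$$2p_2(\tau)=\sum_j\tau_j\,(p_1(\tau)-\tau_j)\ge p_1(\tau)\,\Delta\ge\Delta^2 .$$
Lemma 2, together with $\Delta=0$ when $N=1$, gives
$$\mathbb E\tau_1=Nr_N-\mathbb E\Delta,\qquad\mathbb E\Delta^2\le\tfrac12(Nr_N)^2.\tag{3}$$
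The first claim follows from the Cauchy–Schwarz inequality and Lemma 1. For the second, $\tau_j^j\le p_j(\tau)$, so that $\mathbb E\tau_j\le Nr_N/j!^{2/j}\le\mathrm e^2Nr_N/j^2$. ∎

### 4.3 Bounding the largest angle in probability

We identify $\mathbb T$ with the unit circle, and write $|x-y|$ for the distance in $\mathbb R/\mathbb Z$. Define
$$\ell_j(z)=\frac{\chi(z)}{\chi'(z_j)(z-z_j)},\qquad a_j=\frac1{|\chi'(z_j)|^2},\qquad b_j=\|\ell_j\|^2 .$$
For $0<\eta\le1$, let $n_j(\eta)$ be the number of $i\ne j$ with $|x_i-x_j|\le\eta/N$. Since $|z-z_j|\le2$ on the circle,
$$a_j\|\chi\|^2\le4b_j.\tag{4}$$

#### 4.3.1 Reduction to the characteristic polynomial

The first step is deterministic. It is proved in Appendix B.1.

**Lemma 3.** *For distinct nodes,*
$$\tfrac14\|\chi\|^2\sum_ja_j\le s_{\min}(V)^{-2}\le\sum_jb_j.\tag{5}$$
*For the kernel $k_s$ and odd $N$,*
$$\sum_j\tau_j\le Cr_N\sum_jb_j\,(1+n_j(1)).\tag{6}$$
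*Moreover, with $\nu_\eta=\sum_{j:\,n_j(\eta)=0}a_j$ and a constant $c_\eta>0$ depending only on $s$ and $\eta$,*
$$\sqrt{\tau_1}\ge c_\eta\sqrt{r_N}\,\big(\|\chi\|\sqrt{\nu_\eta}-C\big).\tag{7}$$

#### 4.3.2 Three estimates under the CUE

The following propositions are proved in Appendices B.2 to B.4. The first gives the upper bound. It also shows that nodes with a close neighbour contribute little.

**Proposition 2.** *For all large $N$ and every $K\ge1$, there is an event $G_K$ with $\mathbb P(G_K^c)\le\mathrm e^{-K}+CN^{-3/10}$ such that, for all $\eta\in(0,1]$,*
$$\mathbb E\Big[\mathbf 1_{G_K}\sum_jb_j\Big]\le\frac{CK^2N}{\log N},\qquad\mathbb E\Big[\mathbf 1_{G_K}\sum_jb_jn_j(\eta)\Big]\le\frac{C\eta K^2N}{\log N}.$$

The other two give the lower bound.

**Proposition 3.** $\sum_ja_j\gtrsim_{\mathbb P}1/\sqrt{\log N}$.

**Proposition 4.** $\|\chi\|^2\gtrsim_{\mathbb P}N/\sqrt{\log N}$.

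Proposition 4 is a short consequence of a theorem of Paquette and Zeitouni [18].

*Proof of Theorem 3.* Propositions 2 to 4, Markov's inequality and (4) give
$$\frac N{\log N}\lesssim_{\mathbb P}\|\chi\|^2\sum_ja_j\le4\sum_jb_j\lesssim_{\mathbb P}\frac N{\log N}.\tag{8}$$
The first claim follows from (5). For the second, the lower bound is Proposition 3, and the upper bound follows from (8) and Proposition 4. ∎

*Proof of Theorem 2.* By (6) and Proposition 2,
$$\mathbb E\Big[\mathbf 1_{G_K}\sum_j\tau_j\Big]\le CK^2\frac{Nr_N}{\log N}.\tag{9}$$
Markov's inequality gives $\tau_1\lesssim_{\mathbb P}Nr_N/\log N$. Next, (3), (9) and the Cauchy–Schwarz inequality on $G_K^c$ give
$$\mathbb E\Delta\le CNr_N\Big(\frac{K^2}{\log N}+\mathrm e^{-K/2}+N^{-3/20}\Big).$$
Taking $K=2\log\log N$ proves the statement about the mean.

For the lower bound in probability, fix $\varepsilon>0$. By (8), there is $c>0$ such that $\|\chi\|^2\sum_ja_j\ge2cN/\log N$ with probability at least $1-\varepsilon$, for large $N$. Choose $K$ so that $\mathbb P(G_K^c)\le\varepsilon$ for large $N$. By Proposition 2, we can then choose $\eta$, independent of $N$, such that
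$$\mathbb P\Big(G_K\cap\Big\{4\sum_jb_jn_j(\eta)>\frac{cN}{\log N}\Big\}\Big)\le\varepsilon .$$
Thus, with probability at least $1-3\varepsilon$, inequality (4) gives
$$\|\chi\|^2\nu_\eta\ge\|\chi\|^2\sum_ja_j-4\sum_jb_jn_j(\eta)\ge\frac{cN}{\log N}.$$
Inequality (7) and Lemma 1 conclude the proof. ∎

### 4.4 Discussion

The heuristic of [4] is right about the geometric mean. By the inequality between arithmetic and geometric means and Lemma 2,
$$\mathbb E\Big(\prod_{n\in[N]}\cos^{-2}\theta_n\Big)^{1/N}-1\le\frac{r_N}{\sigma_1}.$$
The comparison with the largest factor fails because one angle carries a fixed fraction of the expected sum of squared tangents.

Using another auxiliary kernel does not help. Suppose its first $N$ eigenvalues are arbitrary positive numbers $\sigma'_n$. Row $n$ of the matrix in Lemma 2 is then divided by $\sqrt{\sigma'_n}$, and the same proof gives
$$\mathbb E\tan^2\theta_N\ge\Big(1-\frac1{\sqrt2}\Big)\,r_N\sum_{n\in[N]}\frac1{\sigma'_n}.$$

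General position cannot be dropped. Take the Walsh functions in Paley order, with $N$ a power of two. The DPP puts one node in each of $N$ dyadic cells, so $\|Ie_m\|=1$ for all $m$ and $\sum_j\tau_j=r_N$. The order proposed in [4] is thus attained in this degenerate case. The example also shows that, without general position, the identity in [4, Proposition 3] is only an upper bound. That is all the main theorem of [4] needs.

Finally, our lower bounds concern the angle and errors that are uniform in $g$. They are consistent with the smaller bound of [3] for a fixed $g$, because the worst $g$ depends on the nodes.

## 5 Examples

### 5.1 The periodic Sobolev and Korobov spaces

For $k_s$, Theorem 2 gives $\tan^2\theta_N\asymp_{\mathbb P}N^{2-2s}/\log N$. Hence $\theta_N\to0$ in probability if $s\ge1$, and $\theta_N\to\pi/2$ in probability if $1/2<s<1$.

The quantity $\sup_{\|f\|_{\mathcal F}\le1}\|f-If\|^2$ lies between $\tau_1$ and $\tau_1+\sigma_{N+1}$. So the worst-case error of trigonometric interpolation at CUE nodes tends to zero in probability exactly when $s\ge1$. At $s=1$, its square has order $1/\log N$, although its mean square does not tend to zero.

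For the Korobov kernel in dimension $d$, we have $\sigma_N\asymp N^{-2s}(\log N)^{2s(d-1)}$. Theorem 1 gives
$$\mathbb E\tan^2\theta_N\asymp N^{2-2s}(\log N)^{2s(d-1)}.$$
This diverges in the case $d=2$, $s=1$ simulated in [4].

### 5.2 The Gaussian kernel

For the Gaussian kernel and a Gaussian measure on $\mathbb R$, the eigenfunctions are analytic and $\sigma_m$ is proportional to $\alpha^m$ for some $\alpha\in(0,1)$. Hence $\mathbb E\tan^2\theta_N\asymp N\alpha^N$. The factor $N$ between the bound of [4] and the rate observed there is already present in the angle.

### 5.3 Volume sampling

Let $U\in\mathbb R^{n\times N}$ have orthonormal columns and no vanishing $N\times N$ minor. Sample a set $S$ of $N$ rows with probability $\operatorname{Det}^2U_S$. Complete $U$ to an orthogonal matrix and take all $n$ eigenvalues equal to one. Then $JJ^*=U_S^{-1}U_S^{-\mathsf T}-\mathrm{Id}$, and Theorem 1 gives
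$$1+\Big(1-\frac1{\sqrt2}\Big)N(n-N)\le\mathbb E\|U_S^{-1}\|_{\rm op}^2\le1+N(n-N).$$
The upper bound is due to Avron and Boutsidis [1]. It is therefore tight, up to an absolute constant, for *every* such matrix.

## 6 Conclusion

For eigenfunctions in general position, the leading term $Nr_N$ in the principal-angle bound of [4] can be improved by at most an absolute constant. In the Sobolev case, even its constant is asymptotically exact, and passing from the mean to typical samples gains a factor of order $\log N$.

We have not determined the best constant in Theorem 1, the order in probability in higher dimensions, or whether $(\log N)\tan^2\theta_N/(Nr_N)$ has a limit law.

## A Traces, ballot estimates, and orthogonal polynomials

This appendix states the known results used in the proofs.

**Fact 1** ([10, Theorem 3.1]). *Let $P_k=\sum_jz_j^k$ under the CUE, and let $\xi_k$ be independent standard complex Gaussians. If $N\ge2m$, the vectors $(P_k)_{k\le m}$ and $(\sqrt k\,\xi_k)_{k\le m}$ can be coupled so that their mean Euclidean distance is at most $Cm^{7/2}/N$.*

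**Fact 2** ([12, Probability Result 1]; [20, Lemma 2.3]). *Let $(U_j)$ be a random walk with independent centred Gaussian steps whose variances lie in $[1/20,20]$. For $a\ge1$,*
$$\mathbb P(U_j\le a+\log j\text{ for all }j\in[n])\le Ca/\sqrt n .$$

**Fact 3** ([15, Section 3]). *The spectral measure of an $N\times N$ Haar unitary matrix at a fixed unit vector is $\sum_jw_j\delta_{z_j}$, where $(w_j)$ is uniform on the simplex and independent of the eigenvalues. Its Verblunsky coefficients $\alpha_0,\dots,\alpha_{N-1}$ are independent. For $k\le N-2$, the density of $\alpha_k$ on the unit disc is proportional to $(1-|\alpha|^2)^{N-k-2}$, and $\alpha_{N-1}$ is uniform on the circle.*

By Geronimus' theorem [19, Chapter 3], these coefficients are the Schur parameters of the function $f$ defined by
$$\frac{f(z)}{1-zf(z)}=\sum_j\frac{w_j}{z_j-z}.\tag{10}$$
That is, $f=f_0$, where $f_k=(\alpha_k+zf_{k+1})/(1+\bar\alpha_kzf_{k+1})$ and $f_{N-1}=\alpha_{N-1}$.

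Now let $\beta_0,\beta_1,\dots$ be independent, with $\beta_k$ having density proportional to $(1-|\beta|^2)^k$ on the disc. Then $\mathbb E|\beta_k|^2=1/(k+2)$, and $-\log(1-|\beta_k|^2)$ is exponential with mean $1/(k+1)$. Define
$$\Phi_0=1,\qquad\Phi_{k+1}=z\Phi_k-\bar\beta_k\Phi_k^*,\qquad\Phi_k^*(z)=z^k\,\overline{\Phi_k(1/\bar z)}.$$
The function $B_k=z\Phi_k/\Phi_k^*$ is a Blaschke product of degree $k+1$. On the circle,
$$|\Phi_{k+1}|=|\Phi_k|\,|1-\beta_kB_k|,\qquad B_{k+1}=z\,\frac{B_k-\bar\beta_k}{1-\beta_kB_k}.\tag{11}$$

**Fact 4** ([18, Theorems 1.1 and 1.6], for the CUE). *Let $d_k=\log(k/|\Phi_k|)$. Along powers of two,*
$$\mathcal D_k=\frac1k\int|\Phi_k|^2(d_k)_+\,\mathrm d\omega$$
*converges almost surely to a limit $\mathcal D_\infty\in(0,\infty)$. For every $\varepsilon>0$, there is $C_\varepsilon$ such that, for all $k\ge2$,*
$$\mathbb P\Big(\frac1k\int|\Phi_k|^2d_k\,\mathbf 1\{d_k>C_\varepsilon\sqrt{\log k}\}\,\mathrm d\omega>\varepsilon\Big)<\varepsilon .$$

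The positivity of $\mathcal D_\infty$ comes from [18, Theorem 1.1]. There, a multiple of $\log\mathcal D_\infty$ is a summand in the limit law of the centred maximum of $\log|\chi|$, and that maximum is tight by [8].

## B Proofs of our results

### B.1 Proof of Lemma 3

**Proof of (5).** The norm of $V^{-1}$ is the supremum of $\|\sum_jc_j\ell_j\|$ over unit vectors $c\in\mathbb C^N$. The Cauchy–Schwarz inequality gives the upper bound.

For the lower bound, put $c_j=z_j\chi'(z_j)a_j$, so that $|c_j|^2=a_j$. On the circle, $\operatorname{Re}\frac{z_j}{z-z_j}=-\frac12$. Hence, for every $S\subset[N]$,
$$\Big|\sum_{j\in S}c_j\ell_j(z)\Big|=|\chi(z)|\,\Big|\sum_{j\in S}\frac{a_jz_j}{z-z_j}\Big|\ge\frac12|\chi(z)|\sum_{j\in S}a_j.\tag{12}$$
Take $S=[N]$ and integrate the square.

**Proof of (6).** Complexification does not change singular values, so we may use complex functions. The eigenvalue of $z^k$ is $|k|^{-2s}/2$ for $k\ne0$, and
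$$If=z^{-M}\sum_jz_j^Mf(x_j)\,\ell_j.\tag{13}$$

Let $F_N(t)\le CN/(1+N^2|t|^2)$ be the Fejér kernel. Its Fourier coefficients are nonnegative, and are at least $1/2$ for $|k|\le M$. For any $k_0\in\mathbb Z$ and $y\in\mathbb C^N$, it follows that
$$\sum_{|k-k_0|\le M}\Big|\sum_jy_jz_j^k\Big|^2\le2\sum_{i,j}|y_i||y_j|F_N(x_i-x_j)\le CN\sum_j|y_j|^2(1+n_j(1)).$$
To see the last inequality, split $\mathbb T$ into $N$ equal arcs $R$. The decay of $F_N$ bounds the double sum by $CN\sum_R(\sum_{x_j\in R}|y_j|)^2$. Then apply the Cauchy–Schwarz inequality in each arc.

The windows centred at $k_0=qN$, for $q\in\mathbb Z\setminus\{0\}$, partition $\{|k|>M\}$. On window $q$ we have $|k|\ge|q|N/2$. Summing over $q$ gives
$$\sum_{|k|>M}|k|^{-2s}\Big|\sum_jy_jz_j^k\Big|^2\le Cr_N\sum_j|y_j|^2(1+n_j(1)).$$
Take $y_j=z_j^M\ell_j(z)$ and integrate over $z$. By (13), the left-hand side becomes $2\operatorname{Tr}JJ^*$.

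**Proof of (7).** Let $S=\{j:n_j(\eta)=0\}$, which we may assume to be nonempty. Fix a smooth function $\psi$ supported in $(-\frac12,\frac12)$ with $\psi(0)=1$. With $c_j$ as in (12), define on $\mathbb T$
$$f(x)=\sum_{j\in S}z_j^{-M}c_j\,\psi\Big(\frac{N(x-x_j)}\eta\Big).$$
The bumps have disjoint supports, and each contains no node other than its centre. So (12) and (13) give $\|If\|\ge\|\chi\|\nu_\eta/2$.

For $q=\lceil s\rceil$, disjointness also gives $\|f\|^2\le C(\eta/N)\nu_\eta$ and $\|f^{(q)}\|^2\le C(N/\eta)^{2q-1}\nu_\eta$. Write $f=p+h$ with $p\in\mathcal E_N$ and $h\in\mathcal F_N^\perp$. Hölder's inequality on the Fourier coefficients yields
$$\|h\|_{\mathcal F}^2\le C(N/\eta)^{2s-1}\nu_\eta\le C\eta^{1-2s}\nu_\eta/r_N .$$
On the other hand, $Jh=If-p$ and $\|p\|\le\|f\|$, so $\|Jh\|\ge\|\chi\|\nu_\eta/2-C\sqrt{\nu_\eta}$. The bound follows from $\sqrt{\tau_1}\ge\|Jh\|/\|h\|_{\mathcal F}$. ∎

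### B.2 Proof of Proposition 2

We impose a two-sided barrier on the truncations of $\log|\chi|^2$. Weighting the law by $\sum_jb_j$ amounts to moving one node. This pushes the field towards the upper barrier at the old location and towards the lower barrier at the new one. Each constraint then costs a factor $1/\sqrt{\log N}$.

**Step 1: the event.** Let $L=\lfloor\frac15\log_2N\rfloor$ and $m=2^L$. For $l\in[L]$ and $t\in\mathbb T$, put
$$X_l(\boldsymbol x;t)=-2\operatorname{Re}\sum_{k\le2^l}\frac{P_k}k\mathrm e^{-2\pi\mathrm ikt},\qquad Y_l(t)=-2\operatorname{Re}\sum_{k\le2^l}\frac{\xi_k}{\sqrt k}\mathrm e^{-2\pi\mathrm ikt},\qquad H_l=\sum_{k\le2^l}\frac1k .$$
Under the coupling of Fact 1, the Cauchy–Schwarz inequality gives
$$\mathbb E\sup_{l,t}|X_l(\boldsymbol x;t)-Y_l(t)|\le CN^{-3/10}.\tag{14}$$

The variance of $Y_l(t)$ is $2H_l$, so $W_l=\mathrm e^{-H_l}\int\cosh Y_l\,\mathrm d\omega$ is a nonnegative martingale with mean one. With probability at least $1-\mathrm e^{-K}$, we therefore have $W_l\le\mathrm e^K$ for all $l$.

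Work on this event, and suppose that $y=\|Y_l\|_\infty\ge1$. By Bernstein's inequality for trigonometric polynomials, $|Y_l|\ge y-1$ on an arc of length $1/(\pi2^ly)$. Since $2^l\le\mathrm e^{H_l}$,
$$\mathrm e^K\ge W_l\ge\frac{\mathrm e^{y-1-2H_l}}{2\pi y}.$$
Thus $y-\log y\le2H_l+K+3$. This first gives $y\le ClK$, and then $y\le2H_l+\log l+C_0K-1$ for an absolute constant $C_0$. Define
$$G_K=\big\{\boldsymbol x:\ |X_l(\boldsymbol x;t)|\le2H_l+\log l+C_0K\ \text{ for all }l\in[L],\ t\in\mathbb T\big\}.$$
By (14), $\mathbb P(G_K^c)\le\mathrm e^{-K}+CN^{-3/10}$.

**Step 2: moving one node.** Let $\rho$ be the density of $\boldsymbol x$, and let $\boldsymbol x^{j\to v}$ be $\boldsymbol x$ with $x_j$ replaced by $v$. The product formula for $\ell_j$ shows that
$$|\ell_j(\mathrm e^{2\pi\mathrm iv})|^2\rho(\boldsymbol x)=\rho(\boldsymbol x^{j\to v}).$$
Integrate, and exchange the names of $x_j$ and $v$. For every nonnegative measurable $F$, we obtain
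$$\mathbb E\sum_jb_jF(\boldsymbol x,x_j)=\mathbb E\sum_j\int_{\mathbb T}F(\boldsymbol x^{j\to u},u)\,\mathrm du.\tag{15}$$

Given $\boldsymbol x$, let $v$ be a uniformly chosen node. Let $\boldsymbol x'$ be obtained by replacing $v$ with a conditionally independent point $u$, drawn in one of two ways.

- If $u$ is uniform on $\mathbb T$, then (15) shows that the first expectation in Proposition 2 equals $N\,\mathbb P(\boldsymbol x'\in G_K)$.
- If $u$ is a uniformly chosen node plus a uniform shift in $[-\eta/N,\eta/N]$, then its conditional density is $\#\{i:|x_i-u|\le\eta/N\}/(2\eta)$. By (15), the second expectation is at most $2\eta N\,\mathbb P(\boldsymbol x'\in G_K)$.

It remains to prove, in both cases, that
$$\mathbb P(\boldsymbol x'\in G_K)\le CK^2/\log N.\tag{16}$$

**Step 3: reduction to two Gaussian walks.** Let $u',v'$ be independent uniform points, independent of $(\boldsymbol x,\xi)$. Generate $v$ from $v'$ through the quantile function of the empirical distribution of the nodes in $[0,1)$. In the first case, take $u=u'$. In the second, generate a node from $u'$ in the same way and add the shift.

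Under the DPP, the number of nodes in $[0,t]$ has mean $Nt$ and variance at most its mean. Hence
$$\mathbb E|v-v'|\le\int_0^1\mathbb E\Big|\frac{\#\{j:x_j\le t\}}N-t\Big|\,\mathrm dt\le N^{-1/2},$$
and similarly $\mathbb E|u-u'|\le2N^{-1/2}$.

Put $\Gamma_l(t)=\sum_{k\le2^l}\cos(2\pi kt)/k$. This function is $2\pi m$-Lipschitz, and $\Gamma_l(0)=H_l$. We have
$$X_l(\boldsymbol x';t)=X_l(\boldsymbol x;t)+2\Gamma_l(v-t)-2\Gamma_l(u-t).$$
Outside an event of probability $CN^{-3/10}$, this is within $1$ of $Y_l(t)+2\Gamma_l(v'-t)-2\Gamma_l(u'-t)$, for all $l$ and $t$.

Let $\delta=|u'-v'|$ and $\lambda=1+\log(1/\delta)$. Summation by parts gives, for integers $1\le a<b$,
$$\Big|\sum_{a<k\le b}\frac{\cos2\pi k\delta}k\Big|\le\frac1{2a\delta}.\tag{17}$$
In particular, $|\Gamma_l(\delta)|\le C\lambda$. Use the upper barrier at $t=v'$ and the lower barrier at $t=u'$. Outside the exceptional event, $\boldsymbol x'\in G_K$ then implies
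$$Y_l(v')\le\log l+CK\lambda\quad\text{and}\quad-Y_l(u')\le\log l+CK\lambda\qquad\text{for all }l\in[L].\tag{18}$$

**Step 4: decoupling the walks.** Condition on $u',v'$, and let $l_0=\lceil\log_2(2/\delta)\rceil$. We claim that (18) has conditional probability at most $CK^2\lambda^2/L$. This is trivial if $l_0>L/2$, so assume $l_0\le L/2$.

The process $(Y_l(v'),-Y_l(u'))$ has independent Gaussian increments. For $l>l_0$, both coordinates of the $l$-th increment have variance $\varsigma_l=2(H_l-H_{l-1})\in[1,2]$. By (17), their covariance is at most $2^{l_0-l}$ in absolute value. Their covariance matrix is therefore $(\varsigma_l-2^{l_0-l})\,\mathrm{Id}$ plus a positive semi-definite matrix of trace $2^{l_0-l+1}$.

Consequently, for $l_0\le l\le L$, the process has the law of
$$(U_{l-l_0},U'_{l-l_0})+R_l ,$$
where $U$, $U'$ and $R$ are independent. Here $U$ and $U'$ are Gaussian walks started at zero, with step variances in $[1/2,2]$. The process $R$ is a martingale in $\mathbb R^2$ with $\mathbb E|R_L|^2\le4H_{l_0}+2\le C\lambda$. By Doob's inequality, $R^*=\max_l|R_l|$ satisfies $\mathbb E(R^*)^2\le C\lambda$.

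For $l>l_0$ we have $\log l\le\log(l-l_0)+\log(l_0+1)$. Condition on $R$ and apply Fact 2 to each of the two walks. The probability of (18) is at most
$$C\,\frac{\mathbb E(K\lambda+R^*)^2}{L-l_0}\le\frac{CK^2\lambda^2}L,$$
as claimed. Since $\mathbb E\lambda^2<\infty$, averaging over $u',v'$ proves (16). ∎

### B.3 Proof of Proposition 3

We attach the independent weights $w_j$ of Fact 3 to the nodes. An exact identity shows that $\sum_ja_j/w_j$ is at least of order $N$. Most of this sum comes from indices with $Nw_j\ge\exp(-C\sqrt{\log N})$. On those indices, dividing by $w_j$ gains a factor of order only $N\sqrt{\log N}$ on average.

The reversal of Verblunsky coefficients used below is from [15], and it also underlies [8, 9].

**Step 1: an exact identity.** Let $\kappa$ be uniform on the circle and independent of $(\beta_k)$. The recursion for $\Phi_k$ shows that $f=\kappa\Phi_{N-1}/\Phi_{N-1}^*$ has Schur parameters
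$$-\kappa\bar\beta_{N-2},\ \dots,\ -\kappa\bar\beta_0,\ \kappa .$$
By rotation invariance, these have the law in Fact 3. We may thus construct $(z_j,w_j)$ from $f$ by (10), which gives
$$\chi=z\Phi_{N-1}-\bar\kappa\Phi_{N-1}^*,\qquad\frac{\Phi_{N-1}(z)}{\chi(z)}=\sum_j\frac{w_j}{z-z_j}.\tag{19}$$
Write $B=B_{N-1}$. Since $\chi=\Phi^*_{N-1}(B-\bar\kappa)$, the $z_j$ are the solutions of $B(z)=\bar\kappa$. Taking residues in (19) gives
$$w_j=\frac1{|B'(z_j)|},\qquad a_j=\frac{w_j^2}{|\Phi_{N-1}(z_j)|^2}.$$

Put $Z_k=\prod_{i<k}(1-|\beta_i|^2)$ and $Q_k=|\Phi_k|^2/Z_k$. On the circle, $|B_k'|$ is the derivative of the argument of $B_k$. So (11) gives $|B'_{k+1}|=1+|B_k'|Q_k/Q_{k+1}$, and by induction
$$Q_{N-1}|B'|=\sum_{k=0}^{N-1}Q_k.\tag{20}$$
Define
$$w_j^*=\frac1{\sum_{k<N}Q_k(z_j)}=\frac{w_j}{Q_{N-1}(z_j)}=Z_{N-1}\frac{a_j}{w_j}.$$
These are the Szegő quadrature weights, that is, the masses of the probability measure with Verblunsky coefficients $\beta_0,\dots,\beta_{N-2},\kappa$ [19, Section 2.2]. In particular,
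$$Z_{N-1}\sum_j\frac{a_j}{w_j}=\sum_jw_j^*=1.\tag{21}$$

**Step 2: very small weights contribute little.** Fix $K\ge1$ and let $\delta=\exp(-3K\sqrt{\log N})$. We claim that, for large $N$,
$$\mathbb E\sum_jw_j^*\,\mathbf 1\{Nw_j<\delta\}\le C/K^2.\tag{22}$$
Average first over $\kappa$, and change variables through $\bar\kappa=B(z)$. The left-hand side becomes
$$\int\mathbb E\Big[Q_{N-1}(z)^{-1}\,\mathbf 1\{|B'(z)|>N/\delta\}\Big]\,\mathrm d\omega(z).$$

Fix $z$ on the circle. The number $B_k(z)$ has modulus one and depends only on $\beta_0,\dots,\beta_{k-1}$. Hence the variables $\gamma_k=\beta_kB_k(z)$ are independent and distributed as the $\beta_k$. By (11),
$$\log Q_k(z)=\sum_{i<k}\zeta_i,\qquad\zeta_i=\log\frac{|1-\gamma_i|^2}{1-|\gamma_i|^2}.$$
Each $\mathrm e^{-\zeta_i}$ is a Poisson kernel in the argument of $\gamma_i$. Therefore $Q_{N-1}(z)^{-1}$ is the density of a probability measure $\mathbb P_z$. Under it, $\gamma_0,\dots,\gamma_{N-2}$ remain independent and their moduli keep their laws.

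Given $|\gamma_i|=r$, the Poisson formula shows that $\log|1-\gamma_i|^2$ has mean $2\log(1-r^2)$ under $\mathbb P_z$. Also $|\zeta_i|\le\log\frac{1+r}{1-r}\le2r-\log(1-r^2)$. Thus
$$\mathbb E_z\zeta_i=-\frac1{i+1},\qquad\mathbb E_z\zeta_i^2\le\frac C{i+1}.$$
Let $S_k=\sum_{i<k}(\zeta_i-\mathbb E_z\zeta_i)$, so that $\log Q_k(z)=S_k-\log(k+1)+\mathcal O(1)$. By Kolmogorov's inequality, $\max_{k<N}|S_k|\le K\sqrt{\log N}$ with $\mathbb P_z$-probability at least $1-C/K^2$. On that event, (20) gives, for large $N$,
$$|B'(z)|\le C\,\mathrm e^{2K\sqrt{\log N}}\sum_{k<N}\frac N{k+1}\le\frac N\delta .$$
This proves (22).

**Step 3: removing the weights.** Let
$$\Xi=\sum_j\frac{a_j}{w_j}\,\mathbf 1\{Nw_j\ge\delta\}.$$
We have $\mathbb EZ_{N-1}=\prod_{k=0}^{N-2}\frac{k+1}{k+2}=1/N$. So (21), (22) and Markov's inequality give $\Xi\ge N/(2K)$ with probability at least $1-C/K$.

On the other hand, the $a_j$ depend only on the nodes. Given the nodes, each $w_j$ has density $(N-1)(1-t)^{N-2}\le N$ on $[0,1]$. Treating $w_j\le1/N$ and $w_j>1/N$ separately, we get
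$$\mathbb E[\Xi\mid\boldsymbol x]\le N\big(\log(1/\delta)+1\big)\sum_ja_j\le4KN\sqrt{\log N}\sum_ja_j .$$
Hence $\Xi\le4K^2N\sqrt{\log N}\sum_ja_j$ with probability at least $1-1/K$. Together, the two bounds show that, for large $N$,
$$\mathbb P\Big(\sum_ja_j\ge\frac1{8K^3\sqrt{\log N}}\Big)\ge1-\frac CK .$$
∎

### B.4 Proof of Proposition 4

We use the representation (19). Let $k_0$ be the power of two with $N/2\le k_0<N$. By Fact 4, with probability at least $1-\varepsilon$,
$$\mathcal D_{k_0}\le\varepsilon+C_\varepsilon\frac{\sqrt{\log k_0}}{k_0}\,\|\Phi_{k_0}\|^2 .$$
Moreover, $\limsup_N\mathbb P(\mathcal D_{k_0}\le2\varepsilon)\le\mathbb P(\mathcal D_\infty\le2\varepsilon)$, which tends to zero with $\varepsilon$. Hence $\|\Phi_{k_0}\|^2\gtrsim_{\mathbb P}N/\sqrt{\log N}$.

To pass from $\Phi_{k_0}$ to $\chi$, replace $\beta_{N-1}$ by $\kappa$, so that $\Phi_N=\chi$. Let $m_k$ be the mean of $B_k$ under the probability measure $|\Phi_k|^2\mathrm d\omega/\|\Phi_k\|^2$. Then $|m_k|\le1$, and (11) and Jensen's inequality give
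$$\|\Phi_{k+1}\|^2\ge\|\Phi_k\|^2\,|1-\beta_km_k|^2 .$$
Expand the logarithm and use the rotation invariance of $\beta_k$. Given $\beta_0,\dots,\beta_{k-1}$, the variable $\log|1-\beta_km_k|^2$ has mean zero and variance
$$2\sum_{q\ge1}\frac{|m_k|^{2q}\,\mathbb E|\beta_k|^{2q}}{q^2}\le\frac{\pi^2}3\,\mathbb E|\beta_k|^2 .$$
These variances have a bounded sum over $k_0\le k\le N-1$. By Chebyshev's inequality, $\|\chi\|^2\gtrsim_{\mathbb P}\|\Phi_{k_0}\|^2$, which completes the proof. ∎
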